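# Batched Linear Bandits under Gap-Adjusted Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many batches a linear bandit learner needs when its model is accurate only relative to the suboptimality gap. Over a finite action set $\mathcal X\subset\mathbb R^d$, a loss $f$ has gap-adjusted misspecification $\rho$ if some affine function $g$ satisfies
$$|f(x)-g(x)|\le\rho\,\big(f(x)-\min f\big),\qquad x\in\mathcal X .$$
For $\rho=O(1/\sqrt d)$, Liu, Qiao, Yin, Bogunovic and Wang obtained $\widetilde O(\sqrt T)$ regret with $O(\log T)$ batches. They left open whether $O(\log\log T)$ batches suffice, as they do for $\rho=0$. We settle this question with a new algorithm, called Cellwise Fitting (CF), and matching lower bounds.

1. In every fixed dimension $d\ge2$, we find the minimax regret for every number $M$ of batches, up to logarithmic factors. For each fixed $\rho\in(0,1)$ it is $T^{1/(2-\eta^{M-1})}$ with $\eta=\frac{d+1}{d+3}$. For $\rho=0$, the same formula holds with $\frac12$ in place of $\eta$.
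2. For $\rho\le 2^{-12}/\sqrt d$, we find the number of batches needed for regret $\mathrm{poly}(d,\log T)\sqrt T$, up to constant factors and an additive $\log\log d$. It is of order $d\log\log T$ for long horizons. It is of order $\log T$ when $\rho\asymp1/\sqrt d$ and $T$ is a large power of $d$.

The answer is therefore yes in fixed dimension, at the price of a factor $d$, and no in general.

## 1 Introduction

In clinical trials and online experiments, actions are chosen in batches, and outcomes arrive only when a batch ends. If the expected loss is linear in the action, this restriction costs little: $O(\log\log T)$ batches give nearly optimal regret [8]. Linear models are rarely exact, however. In this paper, we study what remains of this guarantee when the model may err on bad actions.

### 1.1 Gap-Adjusted Misspecification

Let $\mathcal X\subset\mathbb R^d$ be a known finite action set of arbitrary size, with $d\ge2$. Let $f:\mathcal X\to\mathbb R$ be an unknown loss with minimum $f^*$, and suppose that the gap $\Delta(x):=f(x)-f^*$ is at most $1$. For $\rho\in[0,1)$, we call $f$ a **$\rho$-GAM loss** if there is an affine function $g$ with
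$$|f(x)-g(x)|\le\rho\,\Delta(x)\qquad\text{for all }x\in\mathcal X.\tag{1}$$
This condition is due to Liu, Yin and Wang [1]. It implies
$$(1-\rho)\Delta(x)\le g(x)-f^*\le(1+\rho)\Delta(x),\tag{2}$$
so $f$ and $g$ have the same minimizers. For example, if $f(x)=\psi(\langle\theta,x\rangle)$ for an unknown link $\psi$ with slopes in $[a,b]\subset(0,\infty)$, then (1) holds with $\rho=\frac{b-a}{b+a}$.

**Remark 1.** Condition (1) is the weak version of the definition in [1]. The strong version requires $g$ to be linear. Our upper bounds cover it directly, and Remark 2 transfers the lower bounds.

### 1.2 The Batched Bandit Setting

Playing $x_t$ in round $t$ produces $f(x_t)$ plus independent, centered, $1$-sub-Gaussian noise. An $M$-batch policy splits the $T\ge3$ rounds into at most $M$ batches. At the start of each batch, it chooses the length of the batch and all of its actions, using earlier observations and private randomness. The policy knows $\mathcal X$, $\rho$ and $T$. Its regret is $R^\pi(T):=\sum_{t\le T}\Delta(x_t)$. The minimax regret is
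$$\mathcal R_{d,\rho}(T,M):=\sup_{\mathcal X}\ \inf_{\pi}\ \sup_{f}\ \mathbb E\,R^\pi(T),$$
where $\pi$ ranges over $M$-batch policies, and the inner supremum is over $\rho$-GAM losses and noise distributions. This quantity is nondecreasing in $d$ and in $\rho$.

For $\rho\le1/(16\sqrt d)$, phased elimination attains $\widetilde O(\sqrt T)$ regret with $O(\log T)$ batches [2]. Section 2 of [2] leaves open whether $\log\log T$ batches can achieve this under misspecification.

### 1.3 Our Results

Throughout, $C$ denotes an absolute constant that may change between occurrences, and
$$k:=\frac{d-1}2,\qquad \eta:=\frac{k+1}{k+2}=\frac{d+1}{d+3},\qquad\kappa:=\frac1{1-\rho}.$$
With the convention $0^0=1$, define the rate
$$R_*:=\max_{0\le j<M}\Big(T\rho^{\,k(1-\eta^j)2^{j+1-M}}\Big)^{1/(2-\eta^j2^{j+1-M})}.\tag{3}$$
For two batches, this reads $R_*=\max\{T^{2/3},\ \rho^{\frac{d-1}{d+5}}T^{\frac{d+3}{d+5}}\}$.

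**Theorem 1.** *Let $\rho\in[0,1)$ and $M\ge1$. With a suitable schedule, CF uses at most $M$ batches. On every $\rho$-GAM loss, with probability at least $1-2/T$, it satisfies*
$$R^{CF}(T)\le(\kappa d)^{Cd}\,R_*\log T\,\log\log T .$$

When $\rho=O(1/\sqrt d)$, the dependence of the regret on $d$ can be made linear. For $T\ge d$ and $\rho>0$, put
$$q:=\min\{d,\log_dT\},\qquad\Lambda:=\log\frac{\sqrt q}{\rho\sqrt d},\qquad B:=d\,\log\Big(1+\frac{\log T}{d\Lambda}\Big).\tag{4}$$

**Theorem 2.** *Let $0<\rho\le2^{-12}/\sqrt d$ and $T\ge d$. With a suitable schedule, CF uses $M\le C(\log\log T+B)$ batches. On every $\rho$-GAM loss, with probability at least $1-2/T$, it satisfies*
$$R^{CF}(T)\le CMd\sqrt{T\log T}.$$

The next two theorems show that both guarantees are essentially the best possible. They allow the batch lengths to be chosen adaptively.

**Theorem 3.** *For all $\rho\in[0,1)$ and $M\ge1$, we have $\mathcal R_{d,\rho}(T,M)\ge2^{-Cd}R_*$.*

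**Theorem 4.** *For every $b\ge1$ there are constants $c_b,C_b>0$ with the following property. Let $0<\rho\le2^{-12}/\sqrt d$ and $T\ge d^{C_b}$. If $\mathcal R_{d,\rho}(T,M)\le(d\log T)^b\sqrt T$, then*
$$M\ge c_b\,(\log\log_dT+B).$$

Since $\log\log T=\log\log_dT+\log\log d$, Theorems 2 and 4 agree up to constant factors and an additive $\log\log d$. Two special cases answer the question of [2].

**Corollary 1 (Fixed dimension).** *Fix $d\ge2$ and $\rho\in(0,1)$. Uniformly in $M$,*
$$\mathcal R_{d,\rho}(T,M)=\widetilde\Theta\big(T^{1/(2-\eta^{M-1})}\big).$$
*As $T\to\infty$, the least $M$ with $\mathcal R_{d,\rho}(T,M)\le\sqrt T\log^2T$ is*
$$(1+o(1))\,\frac{\log\log T}{\log\frac{d+3}{d+1}}.$$

**Corollary 2 (High dimension).** *Fix $b\ge1$, $c\in(0,1]$ and an integer $a\ge C_b$. Let $\rho=c/\sqrt d$ and $T=d^a$. As $d\to\infty$, regret $(d\log T)^b\sqrt T$ requires $\Omega(\log T)$ batches.*

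### 1.4 Implications of Our Results

Misspecification of order $1/\sqrt d$ is known to leave the $\sqrt T$ regret rate intact [2, 3]. Our results show that it does raise the number of batches. In particular, the $O(\log T)$ batches of [2] cannot be improved uniformly in $d$.

In fixed dimension, the exponent of $T$ is discontinuous at $\rho=0$ for every $M\ge2$. An arbitrarily small fixed $\rho>0$ has the same exponent as $\rho=0.99$. Formula (3) describes the transition when $\rho$ shrinks with $T$.

### 1.5 Challenges and Our Approach

Suppose that all surviving actions have gap at most $\epsilon$. A global linear fit then has bias of order $\rho\sqrt d\,\epsilon$, however many samples it uses. Each batch thus reduces the gap by only a fixed factor, which leads to $\log T$ batches.

To do better, we fit the model separately on small *cells*. The cells are chosen without knowledge of $g$, so that one of them contains a minimizer and has only gaps of order $\sigma\epsilon$, for a chosen $\sigma\ll1$. On that cell the misspecification is only of order $\rho\sigma\epsilon$. In fixed dimension, $O(\sigma^{-k})$ cells suffice for every action set. When cells are unaffordable, we reduce the factor $\sqrt d$ by using designs for polynomials of higher degree.

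For the lower bound, the difficulty is that an affine function can be learned from far away. We arrange the actions as the leaves of a tree of nested, increasingly flat paraboloids. Misspecification then removes the dependence of distant losses on the deep levels of the tree, so each batch reveals only one level. All levels share the same $d$ coordinates, which is needed for the exact exponent. A stopping argument handles adaptive batch lengths without losing any factor of $M$.

### 1.6 Related Works

Under uniform misspecification, the error can be amplified by a factor of order $\sqrt d$, and nearly orthogonal features give the hard instances [4, 5]. Gap-adjusted misspecification was introduced in [1], where LinUCB is shown to tolerate $\rho=O(1/(d\sqrt{\log T}))$. The tolerance was raised to $O(1/\sqrt d)$ in [2, 3]. Liu, Tajdini, Wagenmaker and Wei [3] also show that the regret can be linear once $\rho\gtrsim\sqrt{\log T/d}$. For constant $\rho$, some exponential dependence on $d$ in Theorem 1 is therefore necessary.

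The rate $T^{1/(2-2^{1-M})}$ and the $\log\log T$ batch complexity originate in multi-armed bandits [6, 7]. See [8] for well-specified linear bandits. Doubly logarithmic batch counts are also known for Lipschitz losses [9], and for losses whose gap is comparable to a power of the distance to the minimizer [10]. Our schedules balance the number of cells against the accuracy in each batch, as those two works do. Their cells are balls in a given metric, which (1) does not supply.

Duchi, Ruan and Yun [11] found a $d\log\log T$ phenomenon in batched convex optimization, and used nested packings for their lower bounds. Answering each batch from a truncated instance goes back to Nemirovski [12]. Our cells use the polytope approximation argument of Dudley [13] and Bronshtein and Ivanov [14]. Our designs are those of Barvinok [15], and our nearly orthogonal vectors are those of DeVore [18].

**Paper Organization.** Section 2 collects two geometric facts and a recursion for $R_*$. Section 3 presents CF and proves Theorems 1 and 2. Section 4 proves Theorems 3 and 4 and the corollaries.

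## 2 Preliminaries

For a function $h$ on a finite set $A$, write $\operatorname{osc}_Ah:=\max_Ah-\min_Ah$. For real $N\ge1$, put $\sigma(N):=\min\{1,\,300\,d\,N^{-1/k}\}$.

**Proposition 1 (Cells).** *Every nonempty finite $A\subset\mathbb R^d$ has a family of at most $N$ nonempty subsets, called cells, with the following property. For every affine $h$, some cell $E$ contains a minimizer of $h$ over $A$ and satisfies $\operatorname{osc}_Eh\le\sigma(N)\operatorname{osc}_Ah$.*

*Proof.* Write $\sigma=\sigma(N)$. If $\sigma=1$ or $|A|=1$, use the single cell $A$. Otherwise, work in the affine hull of $A$, of dimension $n\le d$. By John's theorem, after an affine change of coordinates, $\operatorname{conv}A$ lies in the unit ball and contains the concentric ball of radius $1/d$.

For each unit vector $u$, choose a maximizer $x(u)\in A$ of $\langle u,\cdot\rangle$. Let $p(u)=x(u)+t(u)u$, where $t(u)\ge1$ is such that $\|p(u)\|=2$. For two directions $u,u'$, abbreviate these objects by $x,t,p$ and $x',t',p'$. Then
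$$\langle p-p',x-x'\rangle=\|x-x'\|^2+t\langle u,x-x'\rangle+t'\langle u',x'-x\rangle\ge\|x-x'\|^2+\langle u,x-x'\rangle .$$
By Cauchy–Schwarz, this gives $0\le\langle u,x-x'\rangle\le\|p-p'\|^2/4$.

Let $a=\sqrt{\sigma/(2d)}$. By the volume bound, the unit sphere has an $a$-net of size at most $2n(1+2/a)^{n-1}\le(300d/\sigma)^k=N$. Hence the sphere of radius $2$ splits into at most $N$ pieces of diameter at most $4a$. To a piece $P$, associate the cell $\{x(u):p(u)\in P\}$, and discard empty cells.

Given $u$, the cell of the piece containing $p(u)$ contains $x(u)$. On this cell, the oscillation of $\langle u,\cdot\rangle$ is at most $4a^2=2\sigma/d$. On $A$ it is at least $2/d$. This proves the claim for nonconstant $h$, and any cell works for constant $h$. ∎

For an integer $r\in[1,d]$, put $D_r:=\binom{d+r}r$ and $\tau_r:=(9D_r)^{1/(2r)}$. The standard binomial estimates give
$$D_r\le(d+1)^r,\qquad\tau_r\le3\sqrt{2ed/r}\le7\sqrt{d/r}.\tag{5}$$

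**Proposition 2 (Designs; see [15]).** *Every nonempty finite $E\subset\mathbb R^d$ has a subset $S_E$ of at most $4D_r$ points such that $\max_E|h|\le\tau_r\max_{S_E}|h|$ for all affine $h$.*

*Proof.* The polynomials of degree at most $r$, restricted to $E$, form a space of dimension $D\le D_r$. By the Kiefer–Wolfowitz theorem [16], there are a distribution $\pi$ on $E$ and a basis $\phi=(\phi_1,\dots,\phi_D)$ of this space with $\sum_x\pi(x)\phi(x)\phi(x)^\top=I$ and $\|\phi(x)\|^2\le D$ on $E$. Equality holds on the support of $\pi$.

By the Batson–Spielman–Srivastava theorem [17], this decomposition of the identity can be reweighted. There are weights $w(x)\ge0$ on the support of $\pi$, at most $4D$ of them nonzero, with $I\preceq\sum_xw(x)\phi(x)\phi(x)^\top\preceq9I$. Taking traces gives $\sum_xw(x)\le9$. Let $S_E$ be the support of $w$. Every $P=\langle\theta,\phi\rangle$ satisfies
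$$\max_EP^2\le D\|\theta\|^2\le D\sum_xw(x)P(x)^2\le9D\max_{S_E}P^2 .$$
Apply this to $P=h^r$. ∎

Finally, we express $R_*$ through a recursion.

**Proposition 3.** *Let $s_1=R_*$, $\ s_{m+1}=\max\{s_m^{1/2},\,\rho^{k(1-\eta)}s_m^\eta\}$ and $\gamma_m=s_{m+1}/s_m$. Then $\sqrt T\le R_*\le T$ and $1\le s_{m+1}\le s_m^\eta$, and the ratios $\gamma_m$ are nondecreasing. Moreover,*
$$\frac{s_{m+1}^2}{s_m}=\max\Big\{1,\frac\rho{\gamma_m}\Big\}^k,\qquad\rho^kR_*^{\eta^{M-1}}\le s_M=\frac{R_*^2}T\le R_*^{\eta^{M-1}}.\tag{6}$$

*Proof.* Every term in (3) is at most $T$, and the term $j=0$ is at least $\sqrt T$. Let $\Phi_0(s)=s^{1/2}$, $\Phi_1(s)=\rho^{k(1-\eta)}s^\eta$ and $\Phi=\max\{\Phi_0,\Phi_1\}$. For $s\ge1$ we have $1\le\Phi(s)\le s^\eta$, and $\Phi(s)/s$ decreases in $s$. This proves the claims before (6).

We have $\Phi_1(s)>\Phi_0(s)$ exactly when $\rho^2s>1$. If $\rho^2s_m\le1$, both sides of the first identity in (6) equal $1$. Otherwise $s_{m+1}^{k+2}=\rho^ks_m^{k+1}$, which gives $(\rho/\gamma_m)^k=s_{m+1}^2/s_m\ge1$.

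Orbits of $\Phi$ in $[1,\infty)$ are nonincreasing, so they follow $\Phi_1$ first and $\Phi_0$ afterwards. Since both maps are monotone, the iterates satisfy
$$\Phi^{M-1}(s)=\max_{0\le j<M}\Phi_0^{M-1-j}\big(\Phi_1^j(s)\big)=\max_{0\le j<M}\Big(\rho^{k(1-\eta^j)}s^{\eta^j}\Big)^{2^{j+1-M}}.$$
The $j$-th expression equals $s^2/T$ when $s$ is the $j$-th term of (3), and is smaller than $s^2/T$ for larger $s$. Thus $s_M=R_*^2/T$. The lower bound on $s_M$ follows by taking $j=M-1$, and the upper bound follows from $\Phi(s)\le s^\eta$. ∎

## 3 The Cellwise Fitting Algorithm

In batch $m$, CF plays from an active set $A_m$ whose gaps are at most $\epsilon_m$. It first discards the cells that look bad. It then fits an affine function on each remaining cell, and keeps the actions whose fitted loss is nearly the smallest.

**Definition 1.** A *schedule* consists of accuracies $1=\epsilon_1\ge\dots\ge\epsilon_M>0$ and, for each $m<M$, a cell budget $N_m\ge1$ and a degree $r_m\in\{1,\dots,d\}$. It is *admissible* if
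$$\epsilon_{m+1}/\epsilon_m\ge64\,\kappa^2\rho\,\sigma(N_m)\,\tau_{r_m}\qquad\text{for all }m<M.\tag{7}$$

**Algorithm 1: Cellwise Fitting (CF).** Set $A_1=\mathcal X$. For $m=1,\dots,M-1$, do the following, and stop as soon as $T$ rounds have been played.

1. Set $\omega_m=2\kappa\,\sigma(N_m)\epsilon_m$, $\ \nu_m=\epsilon_{m+1}/(80\kappa\tau_{r_m})$ and $n_m=\lceil4\nu_m^{-2}\log T\rceil$.
2. Form at most $N_m$ cells of $A_m$ by Proposition 1. In each cell $E$, choose $S_E$ by Proposition 2 with degree $r_m$.
3. In one batch, play each point of $\bigcup_ES_E$ exactly $n_m$ times. Let $\hat f_m$ denote the empirical means.
4. Give each cell the score $\max_{S_E}\hat f_m$. Retain the cells whose score is within $\omega_m+2\nu_m$ of the smallest score.
5. For each retained cell $E$, let $\hat g_E$ be an affine function that minimizes $\max_{S_E}|\hat g_E-\hat f_m|$.
6. Let $\hat g_{\min}$ be the smallest value of $\hat g_E(x)$ over retained cells $E$ and points $x\in E$. Set
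$$A_{m+1}=\bigcup_{E\text{ retained}}\Big\{x\in E:\hat g_E(x)\le\hat g_{\min}+\frac{\epsilon_{m+1}}{2\kappa}\Big\}.$$

In batch $M$, play any point of $A_M$ for all remaining rounds.

### 3.1 Analysis of the CF Algorithm

**Lemma 1.** *Let $\mathcal E$ be the event that $|\hat f_m(x)-f(x)|\le\nu_m$ for every completed batch $m<M$ and every point $x$ played in it. Then $\mathbb P(\mathcal E)\ge1-2/T$.*

*Proof.* Given the history before its batch, each estimate fails with probability at most $2\exp(-n_m\nu_m^2/2)\le2T^{-2}$. There are at most $T$ estimates. ∎

**Lemma 2.** *Suppose that the schedule is admissible and that $\mathcal E$ holds. Then every set $A_m$ constructed by CF contains a minimizer of $f$, and $\Delta\le\epsilon_m$ on $A_m$.*

*Proof.* The claim holds for $m=1$. Assume it for $m$, and write $\omega,\nu,\tau$ for $\omega_m,\nu_m,\tau_{r_m}$.

By (2), $\operatorname{osc}_{A_m}g\le2\epsilon_m$. Proposition 1 gives a cell $E^*$ that contains a minimizer $x^*$ and on which $g-f^*\le2\sigma(N_m)\epsilon_m$. By (2) again, $\Delta\le\omega$ on $E^*$. The score of $E^*$ is thus at most $f^*+\omega+\nu$, while every score is at least $f^*-\nu$. Hence $E^*$ is retained.

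Every retained cell $E$ has score at most $f^*+2\omega+3\nu$, so $\Delta\le2\omega+4\nu$ on $S_E$. By (1), $|\hat f_m-g|\le2\rho\omega+5\nu$ on $S_E$. The fit $\hat g_E$ is at least as close to $\hat f_m$ as $g$ is, so $|\hat g_E-g|\le4\rho\omega+10\nu$ on $S_E$. Proposition 2 and (7) now give
$$\max_E|\hat g_E-g|\le\tau(4\rho\omega+10\nu)\le\frac{\epsilon_{m+1}}{8\kappa}+\frac{\epsilon_{m+1}}{8\kappa}=:\xi .$$

It follows that $f^*-\xi\le\hat g_{\min}\le\hat g_{E^*}(x^*)\le f^*+\xi$. The threshold in Step 6 is $\hat g_{\min}+2\xi$, so $x^*\in A_{m+1}$. Every $x\in A_{m+1}$ has $g(x)\le f^*+4\xi$, and therefore $\Delta(x)\le4\kappa\xi=\epsilon_{m+1}$. ∎

Batch $m<M$ has at most $4N_mD_{r_m}n_m$ rounds. Hence, for an admissible schedule, on the event $\mathcal E$,
$$R^{CF}(T)\le T\epsilon_M+C\kappa^2\log T\sum_{m<M}N_mD_{r_m}\tau_{r_m}^2\frac{\epsilon_m}{\epsilon_{m+1}^2}.\tag{8}$$
It remains to choose the schedules.

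*Proof of Theorem 1.* Take $s_m$ and $\gamma_m$ from Proposition 3, and let $a=64\cdot300\,\kappa^2d\,\tau_1$. Set
$$\epsilon_m=s_m/R_*,\qquad r_m=1,\qquad N_m=\max\{1,a\rho/\gamma_m\}^k .$$
This choice satisfies (7). By (6), $N_m\le a^ks_{m+1}^2/s_m$, so $N_m\epsilon_m/\epsilon_{m+1}^2\le a^kR_*$. Also $T\epsilon_M=R_*$. Thus (8) gives $R^{CF}(T)\le(\kappa d)^{Cd}MR_*\log T$.

Let $M_0=1+\lceil\log\log T/\log(1/\eta)\rceil\le Cd\log\log T$. If $M\le M_0$, we are done. If $M>M_0$, use the schedule for $M_0$ batches. By (6), its rate is at most $\sqrt{eT}$, while $R_*\ge\sqrt T$ for every $M$. ∎

*Proof of Theorem 2.* Put $\lambda=\log(1/\rho)$ and $\Lambda_0=\log\frac1{\rho\sqrt d}\ge12\log2$. Then $\Lambda=\Lambda_0+\frac12\log q$ and $\lambda\ge\frac12\log d$. By (5),
$$64\kappa^2\rho\,\tau_r\le2^9\rho\sqrt{d/r}\le e^{-\Lambda_0/4}r^{-1/2}.$$

Write $\epsilon_m=e^{L_m}d\sqrt{(\log T)/T}$, so that $L_1\le\frac12\log T$. We set $L_{m+1}=L_m-\beta_m$, and let $M$ be the first index with $L_M\le1$. Suppose that each step satisfies
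$$e^{-\beta_m}\ge e^{-\Lambda_0/4}r_m^{-1/2}\sigma(N_m),\qquad N_m(d+1)^{r_m-1}e^{2\beta_m}\le e^{L_m}.\tag{9}$$
The first inequality implies (7). By the second inequality and (5), each batch contributes at most $Cd\sqrt{T\log T}$ to (8). This gives the regret bound.

Let $\bar r=\lceil\sqrt q\rceil\le d$. At the current value $L=L_m>1$, use the first row of the following table that applies.

| Type | Condition | $N_m$ | $r_m$ | $\beta_m$ |
|---|---|---|---|---|
| I | $L\ge3d\lambda$ | $e^{L/2}$ | $1$ | $L/(4d)$ |
| II | $L\ge2\bar r\log(d+1)$ | $1$ | $\bar r$ | $\min\{L,\Lambda\}/4$ |
| III | otherwise | $1$ | $1$ | $\min\{L,\Lambda_0\}/4$ |

The second inequality of (9) holds in each row, because $2\beta_m\le L/2$ and $N_m(d+1)^{r_m-1}\le e^{L/2}$. We check the first. In type I, we have $300d\le e^{2\lambda}$, so $\sigma(N_m)\le e^{2\lambda-L/d}\le e^{-L/(3d)}$. In type II, it follows from $\Lambda\le\Lambda_0+\log\bar r$. In type III, it is immediate.

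We now count the steps. Put $B_0=\min\{d,(\log T)/\Lambda\}$, and note that $B_0\le2B$.

- **Type I.** Such steps occur only if $\log T\ge6d\lambda$, in which case $q=d$ and $\Lambda=\lambda$. Each multiplies $L$ by $1-\frac1{4d}$, so there are at most $1+4B$ of them.
- **Steps with $\beta_m=L/4$.** There are at most $C\log\log T$ of these.
- **Other steps of type II.** There are at most $4\min\{\log T,3d\lambda\}/\Lambda$ of these. If $\log T\le d$, this is at most $4B_0$. If $\log T>d$, then $q\ge\sqrt d$ and $\Lambda\ge\lambda-\frac14\log d\ge\lambda/2$, so it is at most $24B_0$.
- **Other steps of type III.** There are at most $C\sqrt q\,(\log d)/\Lambda_0$ of these. This is at most $Cd$. It is also at most $C(\log T)/\Lambda$, because $\Lambda/\Lambda_0\le1+\frac12\log q\le\sqrt q$ and $q\log d\le\log T$.

Altogether, $M\le C(\log\log T+B)$. ∎

## 4 Lower Bound Analysis

In this section the noise is standard Gaussian. We first construct the action sets and then give a general information bound. We apply it with packings to obtain the exact exponent, and with nearly orthogonal vectors to handle high dimension.

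### 4.1 The instances

For $m=1,\dots,M$, let $U_m$ be a finite subset of the unit ball of $\mathbb R^{d-1}$ whose points are at least $h_m\in(0,1]$ apart. Define lengths $\ell_1=1$ and $\ell_{m+1}=h_m\ell_m/32$. Let $\alpha_m>0$ be weights with $\alpha_{m+1}\le\alpha_m/2$, and put $\epsilon_m=\alpha_m\ell_m^2$.

A *path* is an element $v\in U_1\times\dots\times U_M$. Set $c_i(v)=\sum_{l\le i}\ell_lv_l$ and $y(v)=c_M(v)$. For paths $v$ and $w$, define
$$g_v(w)=\sum_{i=1}^M\alpha_i\Big(\|y(w)-c_i(v)\|^2-\|y(w)-c_i(w)\|^2\Big).\tag{10}$$
We identify the path $w$ with the action $(y(w),z(w))\in\mathbb R^d$, where
$$z(w)=\sum_i\alpha_i\big(2\langle y(w),c_i(w)\rangle-\|c_i(w)\|^2\big).$$
Expanding the squares shows that $g_v$ is an affine function of the action:
$$g_v(w)=z(w)-2\Big\langle\sum_i\alpha_ic_i(v),\,y(w)\Big\rangle+\sum_i\alpha_i\|c_i(v)\|^2 .\tag{11}$$

Clearly $g_v(v)=0$. For $w\ne v$, we say that $w$ *leaves $v$ at level $j$* if $j$ is the first index with $w_j\ne v_j$. We then write $\delta=\ell_j\|v_j-w_j\|$, which lies in $[32\ell_{j+1},2\ell_j]$.

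**Proposition 4.** *Suppose that $w$ leaves $v$ at level $j$.*

1. *We have $\frac34\alpha_j\delta^2\le g_v(w)\le\frac52\alpha_j\delta^2\le10\epsilon_j$. In particular, distinct paths are distinct actions.*
2. *If $j\le m<M$ and $v'$ agrees with $v$ on the first $m$ levels, then $|g_v(w)-g_{v'}(w)|\le9\alpha_{m+1}\ell_{m+1}\delta$.*

*Proof.* The terms of (10) with $i<j$ vanish. We have $\sum_{l>j}\ell_l\le\frac{32}{31}\ell_{j+1}\le\delta/31$. Hence, for $i\ge j$,
$$\tfrac{29}{31}\delta\le\|y(w)-c_i(v)\|\le\tfrac{33}{31}\delta,\qquad\|y(w)-c_i(w)\|\le\tfrac1{31}\delta .$$
Item 1 follows because $\alpha_j\le\sum_{i\ge j}\alpha_i\le2\alpha_j$.

For item 2, only the terms with $i>m$ change. For these, $\|c_i(v)-c_i(v')\|\le\frac{64}{31}\ell_{m+1}$. The total change is therefore at most $2\alpha_{m+1}\cdot\frac{64}{31}\ell_{m+1}\cdot\frac{66}{31}\delta\le9\alpha_{m+1}\ell_{m+1}\delta$. ∎

### 4.2 The information-theoretical argument

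The next lemma says that the regret is large if, in batch $m$, information about the levels beyond $m$ is expensive.

**Lemma 3.** *Let $V=(V_1,\dots,V_M)$ have finite range, let $f_V$ be a loss determined by $V$ with gap $\Delta_V$, and let $R\ge1$. Suppose that for each $m\le M$ there are a function $f^m:\mathcal X\to\mathbb R$ determined by $V_{\le m}$, and a function $\varphi^m:\mathcal X\to[R/T,1]$ determined by $V_{<m}$, such that for all $x\in\mathcal X$:*

- *(a) $\ \mathbb P\big(\Delta_V(x)\ge\varphi^m(x)\mid V_{<m}\big)\ge\frac12$;*
- *(b) $\ \mathbb E\big[(f_V(x)-f^m(x))^2\mid V_{<m}\big]\le\varphi^m(x)/(32R)$.*

*Then every $M$-batch policy has expected regret at least $R/4$ on the random instance $f_V$.*

*Proof.* Let $m(t)$ be the batch that contains round $t$, and put $\varphi_t=\varphi^{m(t)}(x_t)$. Let $t_*$ be the first $t$ with $\sum_{s\le t}\varphi_s\ge R$. Then $t_*\le T$ and
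$$R\le\sum_{t\le t_*}\varphi_t\le2R .$$
Let $P$ be the joint law of $V$, the private seed of the policy, and the transcript up to round $t_*$. Let $Q$ be the corresponding law when the observation in round $t$ has mean $f^{m(t)}(x_t)$ instead of $f_V(x_t)$.

Consider the experiment $Q$. Let $\mathcal G_m$ be generated by $V_{<m}$, the seed, and the whole noise sequence. All observations before batch $m$ are $\mathcal G_m$-measurable, and hence so are the length and the actions of batch $m$. Therefore the event $\{m(t)=m,\ t\le t_*\}$ is $\mathcal G_m$-measurable, and so are $x_t$ and $\varphi_t$ on this event. The law of $V$ given $\mathcal G_m$ is its law given $V_{<m}$. We may thus apply (a) and (b) at $x=x_t$, and sum over $t$ and $m$.

By the chain rule and (b),
$$\mathrm{KL}(Q\|P)=\frac12\,\mathbb E_Q\sum_{t\le t_*}\big(f_V(x_t)-f^{m(t)}(x_t)\big)^2\le\frac12\cdot\frac{2R}{32R}=\frac1{32}.$$
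Pinsker's inequality gives $\mathrm{TV}(P,Q)\le\frac18$.

Let $Z=\sum_{t\le t_*}\varphi_t\mathbf 1\{\Delta_V(x_t)\ge\varphi_t\}$, which lies in $[0,2R]$. By (a), $\mathbb E_QZ\ge R/2$. Hence $\mathbb E_PZ\ge R/2-2R/8=R/4$. The regret is at least $Z$. ∎

**Lemma 4.** *Let $R\ge1$, and let $\epsilon_1,\dots,\epsilon_M>0$ satisfy $\epsilon_1\le\frac1{10}$ and $\epsilon_M\ge8R/T$. Suppose that the ratios $\gamma_m=\epsilon_{m+1}/\epsilon_m$ are nondecreasing and at most $2^{-11}$, and that*
$$2^{28}R\,\frac{\epsilon_{m+1}^2}{\epsilon_m}\le\max\Big\{1,\frac{2^{-15}\rho}{\gamma_m}\Big\}^k\qquad\text{for all }m<M.\tag{12}$$
*Then $\mathcal R_{d,\rho}(T,M)\ge R/4$.*

*Proof.* **The action set.** Call a level $m<M$ *masked* if $\gamma_m\le2^{-11}\rho$. Level $M$ is unmasked. Since the ratios are nondecreasing, the masked levels form an initial segment.

At a masked level, set $h_m=(2^{11}\gamma_m/\rho)^{1/2}\le1$. Take a maximal $h_m$-separated subset of the ball of radius $\frac14$ around $\frac34e_1$, and let $U_m$ be its union with its negative. By comparing volumes, $|U_m|\ge(4h_m)^{-(d-1)}$. At an unmasked level, set $h_m=1$ and $U_m=\{\pm e_1\}$.

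In both cases $U_m$ is symmetric, and its points have norm at least $\frac12$. For $m<M$, the size $|U_m|$ is at least the right side of (12).

Put $\alpha_m=\epsilon_m/\ell_m^2$. Then $\alpha_{m+1}/\alpha_m=2^{10}\gamma_m/h_m^2$. This ratio equals $\rho/2$ at masked levels and is at most $\frac12$ at the others. So the construction of Section 4.1 applies.

**The losses.** Fix a default element of each $U_m$. Let $v[j]$ be the path that agrees with $v$ on the first $j$ levels and uses the default elements afterwards. Define
$$f_v(w)=\begin{cases}g_{v[j]}(w),&\text{if $w$ leaves $v$ at a masked level $j$,}\\ g_v(w),&\text{otherwise.}\end{cases}$$
Then $f_v(v)=0$, and the bounds of Proposition 4(1) hold for $f_v$. In particular, $\Delta_v=f_v\le1$. If $w$ leaves $v$ at a masked level $j$, Proposition 4(2) gives
$$|f_v(w)-g_v(w)|\le\tfrac9{32}\alpha_{j+1}\delta^2=\tfrac9{64}\rho\,\alpha_j\delta^2\le\tfrac\rho2f_v(w).$$
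Thus every $f_v$ is a $\rho$-GAM loss.

**Condition (a).** Let $V$ be a uniformly random path, and put $f^m=f_{V[m]}$. Define
$$\varphi^m(w)=\begin{cases}\frac34\alpha_j\delta^2,&\text{if $w$ leaves $V$ at a level $j<m$,}\\ \epsilon_m/8,&\text{otherwise.}\end{cases}$$
This function is determined by $V_{<m}$. Its values lie in $[R/T,1]$, because $\frac34\alpha_j\delta^2\ge\epsilon_{j+1}$.

In the first case, $\Delta_V(w)\ge\varphi^m(w)$ surely. In the second case, the symmetry of $U_m$ gives $\|V_m-w_m\|\ge\frac12$ with conditional probability at least $\frac12$. On that event, $\Delta_V(w)\ge\frac3{16}\epsilon_m$. This proves (a).

**Condition (b).** For $m=M$ we have $f^M=f_V$. For $m<M$, there are three cases.

- *$w$ leaves $V$ at a masked level $j\le m$.* Then $f_V(w)=g_{V[j]}(w)=f^m(w)$.
- *$w$ leaves $V$ at an unmasked level $j\le m$.* Then level $m$ is also unmasked, so $\ell_{m+1}=\ell_m/32$ and $|U_m|=2$. Moreover, $\alpha_m\delta^2\le\alpha_j\delta^2\le32\varphi^m(w)$. By Proposition 4(2),
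$$(f_V(w)-f^m(w))^2\le81\alpha_{m+1}^2\ell_{m+1}^2\delta^2=81\cdot2^{10}\,\frac{\epsilon_{m+1}^2}{\epsilon_m}\,\alpha_m\delta^2\le81\cdot2^{16}\,\frac{\epsilon_{m+1}^2\,\varphi^m(w)}{\epsilon_m|U_m|}.$$
- *$w$ agrees with $V$ on the first $m$ levels.* This has conditional probability at most $1/|U_m|$, and both losses lie in $[0,10\epsilon_{m+1}]$. The contribution to the conditional expectation is at most $800\,\epsilon_{m+1}^2\varphi^m(w)/(\epsilon_m|U_m|)$.

The left side of (b) is therefore at most $2^{23}\epsilon_{m+1}^2\varphi^m(w)/(\epsilon_m|U_m|)$. By (12), this is at most $\varphi^m(w)/(32R)$. Lemma 3 completes the proof. ∎

*Proof of Theorem 3.* Take $s_m$ and $\gamma_m$ from Proposition 3, and let $H=2^{28+15k}$.

If $s_M<H$, then $R_*<\sqrt{HT}$. Every loss on two actions is affine, so the two-armed lower bound $\sqrt T/27$ [19, Theorem 15.2] proves the claim.

If $s_M\ge H$, apply Lemma 4 with $\epsilon_m=s_m/(10R_*)$ and $R=R_*/H\ge1$. The ratios $\gamma_m$ are nondecreasing, and $\gamma_m\le s_m^{-1/(k+2)}\le2^{-14}$. Also $\epsilon_M=R_*/(10T)\ge8R/T$. Finally, by (6),
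$$2^{28}R\,\frac{\epsilon_{m+1}^2}{\epsilon_m}\le2^{-15k}\,\frac{s_{m+1}^2}{s_m}=2^{-15k}\max\Big\{1,\frac\rho{\gamma_m}\Big\}^k,$$
which implies (12). Hence $\mathcal R_{d,\rho}(T,M)\ge R_*/(4H)$. ∎

*Proof of Corollary 1.* By (6),
$$\rho^kT^{1/(2-\eta^{M-1})}\le R_*\le T^{1/(2-\eta^{M-1})}.$$
The first claim follows from Theorems 1 and 3, since the failure event adds at most $2$ to the expected regret. For large $T$, the number $M_0$ in the proof of Theorem 1 suffices for regret $\sqrt T\log^2T$. Conversely, this regret forces $T^{\eta^{M-1}/4}=O(\log^2T)$, and hence $M\ge(1-o(1))\log\log T/\log(1/\eta)$. ∎

### 4.3 Lower bound in high dimension

In Lemma 4, the ratio $\epsilon_{m+1}/\epsilon_m$ at a masked level is at most of order $\rho$. Nearly orthogonal vectors allow the larger ratio $\rho\sqrt d/q$.

**Lemma 5.** *Let $T\ge d$, $\ 0<\rho\le1/\sqrt d$, $\ q\le\sqrt d/80$ and $M\le T/32$. Put $\gamma=2^{-21}\rho\sqrt d/q$. If $1\le R\le T\gamma^{M-1}/20$, then $\mathcal R_{d,\rho}(T,M)\ge R/4$.*

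*Proof.* **The action set.** The hypotheses give $q=\log_dT$ and $d\ge6400$. Put $\mu=40q/\sqrt d\le\frac12$. By Bertrand's postulate, there is a prime $p\in[\sqrt d/3,\sqrt{d-1}]$. Note that $p\ge d^{1/4}$.

Following [18], map each polynomial over $\mathbb F_p$ of degree at most $\lceil12q\rceil<p$ to the indicator vector of its graph, divided by $\sqrt p$. This gives at least $p^{12q}\ge T^3$ unit vectors in $\mathbb R^{p^2}\subseteq\mathbb R^{d-1}$. Two distinct polynomials agree on at most $\lceil12q\rceil$ points, so the pairwise inner products lie in $[0,\mu]$. In particular, the pairwise distances are at least $1$.

From these vectors, choose disjoint sets $U_1,\dots,U_M$, each of size $T^2$. Use Section 4.1 with $h_m=1$ and $\epsilon_m=\gamma^{m-1}/10$. The weights then satisfy
$$\alpha_{m+1}/\alpha_m=2^{10}\gamma\le\frac\rho{36\mu}\le\frac12 .$$

**The losses.** Put $f_v(v)=0$. Suppose that $w$ leaves $v$ at level $j$. We obtain $f_v(w)$ from (10) by replacing $\|y(w)-c_i(v)\|^2$, for every $i>j$, with
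$$\sum_{l=j}^i2\ell_l^2\,\mathbf 1\{v_l\ne w_l\}+\sum_{l=i+1}^M\ell_l^2 .$$
This is the value that the squared norm would have if distinct vectors were orthogonal.

After cancellation, $y(w)-c_i(v)$ is a combination of distinct vectors whose coefficients have absolute sum at most $\frac{64}{31}\ell_j\le\frac{64}{31}\delta$. Each replacement thus changes the squared norm by at most $\frac92\mu\delta^2$. Therefore
$$|f_v(w)-g_v(w)|\le9\mu\,\alpha_{j+1}\delta^2\le\tfrac\rho4\alpha_j\delta^2 .$$
Proposition 4(1) gives $\frac12\alpha_j\delta^2\le f_v(w)\le\frac{11}4\alpha_j\delta^2$, so $|f_v-g_v|\le\frac\rho2f_v$. Since $\ell_j^2\le\delta^2\le2\ell_j^2$, we also have $\epsilon_M/2\le f_v(w)\le1$ for $w\ne v$. Hence $f_v$ is a $\rho$-GAM loss.

**The conditions of Lemma 3.** Let $V$ be a uniformly random path, and put $\varphi^m\equiv R/T\le\epsilon_M/2$. Condition (a) holds because $\mathbb P(V=w\mid V_{<m})\le T^{-2}$.

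Define $f^m(w)=f_v(w)$, where $v$ is chosen by a fixed rule to agree with $V$ on the first $m$ levels and to differ from $w$ on all later levels. The value $f_V(w)$ depends on $V$ only through $V_{\le j}$ and the set $\{l:V_l=w_l\}$, where $j$ is the level at which $w$ leaves $V$. So $f_V(w)=f^m(w)$ unless $V_l=w_l$ for some $l\ge m$. This exception has conditional probability at most $M/T^2\le1/(32T)$. Both values lie in $[0,1]$, so (b) holds. ∎

*Proof of Theorem 4.* Put $F=(d\log T)^b$ and $\lambda=\log(1/\rho)$. In this proof, $\lesssim$ and $\gtrsim$ hide factors that depend only on $b$. By taking $C_b$ large, we may assume that $T$ is large and that $F\le T^{1/6}$. Thus $\mathcal R_{d,\rho}(T,M)\le T^{2/3}$.

**The term $\log\log_dT$.** Theorem 3, with dimension $2$ and no misspecification, gives
$$F\sqrt T\ge\mathcal R_{2,0}(T,M)\gtrsim T^{1/2+2^{-M-1}}.$$
Hence $2^M\gtrsim\log T/(\log d+\log\log T)\gtrsim\sqrt{\log_dT}$. Since $M\ge1$, it follows that $M\gtrsim\log\log_dT$.

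**The term $B$.** Let $u=(\log T)/(d\lambda)$, and let $u_b\ge2$ be a large constant that depends only on $b$.

*Case I: $u\ge u_b$.* Here $q=d$ and $\Lambda=\lambda$, so $B=d\log(1+u)$. Theorem 3 and (6) give
$$\rho^kT^{\eta^{M-1}/2}\le R_*^2/T\le2^{Cd}F^2 .$$
Taking logarithms, we get
$$\eta^{M-1}\log T\lesssim d\lambda+\log\log T\lesssim d\lambda(1+\log u).$$
For $u_b$ large enough, this implies $\eta^{-(M-1)}\ge\sqrt{1+u}$. Since $\log(1/\eta)\le2/d$, we obtain $M\ge B/4$.

Since $B\le(\log T)/\Lambda$, it suffices in the remaining cases to show $M\gtrsim(\log T)/\Lambda$. We may assume $M\le T/32$. Put $R=8T^{2/3}$, and note that $\mathcal R_{d,\rho}(T,M)<R/4$.

*Case II: $u<u_b$ and $q>\sqrt d/80$.* Here $\Lambda\ge\lambda-\frac14\log d-\frac12\log80\ge\lambda/2$. Let $\gamma=2^{-15}\rho\,T^{-1/k}$ and $\epsilon_m=\gamma^{m-1}/10$. Since $\log T<u_bd\lambda$, we have $\log(1/\gamma)\lesssim\lambda\le2\Lambda$.

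The right side of (12) equals $T$, and the left side is at most $R\le T$. All hypotheses of Lemma 4 other than $\epsilon_M\ge8R/T$ therefore hold, so that one must fail. This means $\gamma^{M-1}<640\,T^{-1/3}$, and thus $M\gtrsim(\log T)/\Lambda$.

*Case III: $q\le\sqrt d/80$.* With $\gamma$ as in Lemma 5, we must have $R>T\gamma^{M-1}/20$, that is, $\gamma^{M-1}<160\,T^{-1/3}$. Since $\log(1/\gamma)\le2\Lambda+21\log2\le4\Lambda$, we again obtain $M\gtrsim(\log T)/\Lambda$. ∎

*Proof of Corollary 2.* By monotonicity in $\rho$, we may assume $c\le2^{-12}$. For large $d$ we have $q=a$, so $\Lambda$ is a constant and $(\log T)/(d\Lambda)\to0$. Hence $B=\Theta(\log T)$, and Theorem 4 applies. ∎

**Remark 2 (Linear approximants).** For $\rho>0$, the lower bounds hold in the same dimension when $g$ must be linear. Let $a_v$ be the constant term in (11). Add a large number $H$ to the last coordinate of every action and to every loss. The function $H+\frac H{H-a_v}\,g_v$ is linear in the shifted action. Our instances satisfy $|f_v-g_v|\le\frac\rho2f_v$ and $0\le g_v\le2f_v$. So (1) holds for this linear function once $|\frac H{H-a_v}-1|\le\rho/4$ for all $v$. The two-armed instance is linear on $\{e_1,e_2\}$.

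## 5 Conclusion

This paper determines the cost of batching in linear bandits under gap-adjusted misspecification. In fixed dimension, CF attains the minimax regret for every number of batches, up to logarithmic factors. For each fixed $\rho\in(0,1)$, order $d\log\log T$ batches are then necessary and sufficient for $\widetilde O(\sqrt T)$ regret. In high dimension, misspecification of order $1/\sqrt d$ can force order $\log T$ batches. We have not optimized the numerical constants or the running time of CF.
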